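# Polynomial-Size Relaxations with Gap 1 + ε for Capacitated Lot-Sizing and Nested Fixed-Charge Problems with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single item lot-sizing with arbitrary integer demands and capacities, without backlogging or stock bounds, together with the related fixed-charge sets defined by nested constraints. Exact representations of their convex hulls need superpolynomial size in the worst case. We prove that every feasible instance of encoding length $L$ has a higher dimensional linear relaxation with polynomially many variables and constraints whose integrality gap is at most $1+1/\log L$. The relaxation is independent of the costs, and the bound holds for all nonnegative linear production, holding, and setup costs at once. More generally, a gap of $1+\varepsilon$ is attained with size $L^{O(1+\log(1/\varepsilon)/\log\log L)}$. This is an existence result, and we do not bound the time needed to write the relaxation down.

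**Keywords:** dynamic fixed-charge problems, capacitated lot-sizing, extended formulations, integrality gap, nonnegative rank

Fixed-charge models in production planning and network design are commonly strengthened by locating a simple substructure and adding a tight description of its convex hull (see Pochet and Wolsey, 2006). Such a description should be small. It should also be independent of the objective, because the prices that the rest of the model induces on the substructure are not known in advance.

Glover and Sherali (2005) proposed the following substructure, whose flow variables obey nested constraints:

$$X_n=\Big\{(x,y)\in R^n\times\{0,1\}^n:\ 0\le x_j\le\alpha_jy_j\ \ \forall j,\quad \sum_{j=1}^k x_j\le\beta_k\ \ \forall k\Big\}.\tag{1}$$

We take the $\alpha_j$ and $\beta_1\le\dots\le\beta_n$ to be positive integers. This set is a form of the capacitated lot-sizing set $Y$, which consists of the vectors $z=(x,s,y)\in R^{3n}_+$ satisfying

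$$s_{t-1}+x_t=d_t+s_t,\qquad x_t\le\alpha_ty_t,\qquad y_t\in\{0,1\},\qquad \forall t=1,\dots,n,\tag{2}$$

with $s_0=s_n=0$. The demands $d_t\ge0$ and capacities $\alpha_t\ge1$ are integers, and we assume $Y\ne\emptyset$. To pass from (1) to (2), give index $j$ the demand $\beta_j-\beta_{j-1}$ (with $\beta_0=0$), reverse the order of the indices, and prepend a period with zero demand and capacity $\beta_n$. The slacks of the nested constraints become the stocks, and $X_n$ is a coordinate projection of $Y$. We measure an instance by $L=\max\{16,n+m\}$, where $m$ is the least integer with $2^m>\sum_t\alpha_t$. This is polynomially equivalent to its binary encoding length.

Barany, Van Roy, and Wolsey (1984) described the convex hull in the uncapacitated case, and Pochet and Wolsey (1993) gave a compact higher dimensional representation for equal capacities. For general capacities, classes of valid inequalities appear in Padberg, Van Roy, and Wolsey (1985), Pochet (1988), and Atamtürk and Muñoz (2004). Glover and Sherali (2005) used the Reformulation-Linearization Technique (RLT) of Sherali and Adams (1990) to build $\mathrm{conv}(X_n)$ inductively, and asked whether lifting by product variables could unify the known classes. No exact lifting can be small. Every knapsack polytope occurs as a face of some $\mathrm{conv}(X_n)$, and such polytopes can require $2^{\Omega(\sqrt n)}$ inequalities in any dimension (Pokutta and Van Vyve, 2013).

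One is therefore led to approximate formulations, as studied by Van Vyve and Wolsey (2006). The optimization problem has a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001), but its dynamic program is built from the costs. Carnes and Shmoys (2015) obtained a gap of 2 for lot-sizing from an exponential family of inequalities. Bienstock (2008) gave polynomial-size relaxations with gap $1+\varepsilon$ for maximum knapsack. Bienstock and McClosky (2012) did so for minimum knapsack with relaxations that depend on the costs, and Grobben, Moura, and Yaman (2025) treat a related single-constraint model. The closest work to ours is that of Bazzi et al. (2017). They used communication protocols to obtain cost-independent relaxations of size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$ and gap $2+\varepsilon$ for minimum knapsack, with an extension to single-demand flow covers. They left open whether polynomial size permits any constant gap.

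We prove that, for every instance of (2) and every $0<\varepsilon\le1$, there is a projection $Q\supseteq\mathrm{conv}(Y)$ of a linear system with

$$L^{O(1+\log(1/\varepsilon)/\log\log L)}\tag{3}$$

variables and constraints such that $\min_Yc\cdot z\le(1+\varepsilon)\min_Qc\cdot z$ for every $c\ge0$. The bound (3) is at most $2^{O(1/\varepsilon)}L^{O(1)}$, and it is polynomial when $1/\varepsilon$ is any fixed power of $\log L$. The number of demands and the ratios between capacities are unrestricted.

Section 1 sets up the required type of certificate. Section 2 shows that a randomized comparison of two long numbers has an error bound certifiable in this form. At polynomial size this bound is only inverse polylogarithmic, which is too large to be added over $n$ periods. Section 3 therefore uses the nested structure to split each production plan into a tree of logarithmic depth, whose parts are each governed by a single number. Section 4 charges the error in each part to the cost incurred there, and Section 5 assembles the relaxation.

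## 1. Nonnegative factorizations and short protocols

We first note why the stocks cannot simply be rounded.

**Example 1.** Let $n=2$, $d=(0,D)$, and $\alpha=(D-1,D)$, and minimize $y_2$. The optimal value is 1 and the continuous relaxation has value $1/D$. If a single unit of demand is forgiven, the optimal value drops to 0, however large $D$ is.

Fix an instance and $0<\varepsilon\le1$. Logarithms are to base 2. Put

$$\lambda=\log L,\qquad T=\lambda/\varepsilon,\qquad \rho=\frac{\lambda\log T}{\log\lambda},\qquad \eta=T^{-4},\qquad\delta=T^{-18}.\tag{4}$$

Then (3) equals $2^{O(\rho)}$, and every polynomial in $L$ and $T$ is $2^{O(\rho)}$.

Let $\mathcal Z$ be the set of integer points of $Y$, which we call *plans*. For fixed $y$, (2) is a network flow system, so $\mathrm{conv}(\mathcal Z)=\mathrm{conv}(Y)$. Let $\mathcal C$ be the set of cost vectors $c=(p,h,f)\ge0$ with $\min_Yc\cdot z=1$. For a function $F$ on $\mathcal C\times\mathcal Z$, write $F\succeq0$ if

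$$F(c,z)=\sum_{i=1}^r a_i(c)\,b_i(z),\qquad a_i\ge0,\quad b_i\ge0,\quad r=2^{O(\rho)},\tag{5}$$

and write $F\preceq G$ if $G-F\succeq0$. Following Yannakakis (1991), we will obtain $Q$ from the relation $(1+\varepsilon)\,c\cdot z\succeq1$. We use three rules.

*Sums and products.* The relation $\succeq0$ is preserved by sums of $2^{O(\rho)}$ terms and by products of two factors. Thus inequalities can be added, chained, and multiplied by functions that are $\succeq0$. Products will be nested only to bounded depth, so all implied constants are absolute.

*Cases.* A *rectangle* is a set $\mathcal C'\times\mathcal Z'$, and its indicator is a single term of the form (5). To prove a relation, it suffices to prove it on each part of a partition into $2^{O(\rho)}$ rectangles.

*Protocols.* As in Faenza et al. (2015), suppose that Alice knows $c$ and Bob knows $z$. A protocol is *short* if they exchange $O(\rho)$ bits, using a shared seed drawn uniformly from a set of size $2^{O(\rho)}$. For a fixed seed, the inputs producing a given transcript form a rectangle. Hence a random quantity that is $\succeq0$ on each such rectangle has expectation $\succeq0$.

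In particular, consider events determined by the seed and transcript of one short protocol. Their probabilities are functions of $(c,z)$. Any linear inequality that always holds among their indicators holds, in the sense of $\preceq$, among their probabilities.

A numerical bound $\Pr[\mathcal E]\le\delta$ does not by itself give $\Pr[\mathcal E]\preceq\delta$. The next section supplies bounds of the stronger kind.

## 2. Comparisons with a certified error bound

We use the following known fact. The first position at which two $k$-bit strings differ, if there is one, can be found with error probability at most $\delta'$ using $O(\log(k/\delta'))$ bits of communication (Feige et al., 1994; see also Nisan, 1993). By Newman (1991), $O(\log(k/\delta'))$ shared random bits suffice. The labels in the next proof are the low-degree encodings used in algebraic proof systems (Babai et al., 1991; Lund et al., 1992).

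**Proposition 1.** Let Alice and Bob hold strings $\mathbf a,\mathbf b\in\{0,1\}^M$, where $M\le L^2$. There is a short protocol $\Pi$ whose output $\pi$ is either $\infty$ or a position at which the strings differ, and such that, for every position $i$,

$$\Pr[\pi>i]\preceq\delta\quad\text{on each of the two rectangles where }\mathbf a_i\ne\mathbf b_i.\tag{6}$$

*Proof.* Let $q=\lceil\sqrt\lambda\rceil$. Pad the strings with zeros and place them on the leaves of a complete $q$-ary tree of height $N=O(\lambda/\log\lambda)$, $N\ge1$. Let $\mathbb F$ be the smallest prime field with at least $2qN/\delta$ elements. An element of $\mathbb F$ takes $O(\log T)$ bits, so $O(q+N)$ elements take $O(\rho)$ bits.

The seed contains independent uniform elements $r_1,\dots,r_N\in\mathbb F$. Each player labels the leaves with his or her own bits. A node at height $j$ whose children have labels $l_0,\dots,l_{q-1}$ receives the label $\sum_kl_kr_j^k$. Call a node *marked* if its two labels differ. A marked internal node has a marked child.

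The players descend from the root. At each step they apply the known protocol, with fresh random bits and error $\delta/(2N)$, to the lists of labels of the children. They move to the child reported to be the first marked one, or to the last child if none is reported. At a leaf they exchange their bits, and output its position if the bits differ and $\infty$ otherwise. Each step uses $O(\log T)$ bits of communication and of randomness, so the protocol is short.

Suppose $\mathbf a_i\ne\mathbf b_i$. Let $u_j$ be the ancestor of leaf $i$ at height $j$, and let $v_j$ be the node visited at that height. For $j=1,\dots,N$, define two events:

- $\mathcal E_j$: the node $u_{j-1}$ is marked and $u_j$ is not.
- $\mathcal E'_j$: the node $v_j$ is marked, and either $v_{j-1}$ is unmarked, or $v_j=u_j$ and $u_{j-1}$ is a marked node to the left of $v_{j-1}$.

If none of these events occurs, every $u_j$ is marked. By downward induction, every $v_j$ is then marked and is not to the right of $u_j$, so $\pi\le i$. All these events are determined once the players also exchange the labels of all $u_j$ and $v_j$, which keeps the protocol short. Hence

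$$\Pr[\pi>i]\preceq\sum_{j=1}^N\big(\Pr[\mathcal E_j]+\Pr[\mathcal E'_j]\big).$$

We bound each term using a separate short protocol. For $\mathcal E_j$, draw $r_1,\dots,r_{j-1}$ and exchange the labels of the children of $u_j$. On each resulting rectangle, the conditional probability of $\mathcal E_j$ is a constant. It is at most $q/|\mathbb F|\le\delta/(2N)$, because $\mathcal E_j$ requires $r_j$ to be a root of a nonzero polynomial of degree less than $q$. Thus $\Pr[\mathcal E_j]\preceq\delta/(2N)$.

For $\mathcal E'_j$, run $\Pi$ until it reaches $v_j$ and exchange the labels of the children of $v_j$. The conditional probability of $\mathcal E_j'$ is again constant on each rectangle. It is at most $\delta/(2N)$, because $\mathcal E_j'$ requires the next step to err. Summing gives (6). □

After a run of $\Pi$, call the positions before $\pi$ *trusted*; all positions are trusted if $\pi=\infty$. When the run is correct, the strings agree in the trusted positions.

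**Proposition 2.** On a rectangle, suppose that the players make at most three independent runs of $\Pi$, on strings that do not depend on the seeds, and then exchange $O(\rho)$ further bits. Let $\mathcal E$ be an event determined by the seeds and the transcript. Suppose that whenever $\mathcal E$ occurs, the seeds and transcript determine a Boolean linear threshold function of the trusted bits that takes different values for Alice and Bob. Then $\Pr[\mathcal E]\preceq6\delta$.

*Proof.* A threshold function of $k$ bits has integer weights of $O(k\log k)$ bits (Muroga, 1971). It therefore has a Boolean circuit of fan-in two and depth $O(\log k)$, since iterated addition has such circuits (see Vollmer, 1999). When $\mathcal E$ occurs, the players walk from the output of this circuit to an input, always moving to a gate at which their values differ, as in Karchmer and Wigderson (1990). With $O(\lambda)$ bits they find a trusted position, in one of the runs, at which their strings differ.

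Fix one run, with output $\pi$. Let $\mathcal F_i$ be the event that the walk ends at position $i$ of this run, which implies $i<\pi$. Let $\pi'$ be the output of an additional independent run on the same strings. If $\mathcal F_i$ occurs, then $\pi'>i$ or $\pi'<\pi$. The combined protocol is short, so

$$\sum_i\Pr[\mathcal F_i]\preceq\sum_i\Pr[\mathcal F_i]\Pr[\pi'>i]+\sum_i\Pr[\pi'=i]\Pr[\pi>i].$$

Both $\Pr[\mathcal F_i]$ and $\Pr[\pi'=i]$ vanish unless $\mathbf a_i\ne\mathbf b_i$. By (6), the right side is therefore $\preceq\delta\sum_i\Pr[\mathcal F_i]+\delta\sum_i\Pr[\pi'=i]\preceq2\delta$. Adding over the runs proves the claim. □

Now let Alice hold an integer $a$ and Bob an integer $b$, both in $[-2^m-1,2^m]$. To *compare* them, the players run $\Pi$ on the $(m+2)$-bit expansions of $a+2^{m+1}$ and $b+2^{m+1}$, most significant bit first. The *verdict* is "$b>a$" if $\pi<\infty$ and Bob has the 1 at position $\pi$. Otherwise it is "$b\le a$".

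Let $\hat a$ and $\hat b$ be obtained from $a$ and $b$ by subtracting the values of the untrusted bits. They are given by one and the same affine function of the trusted bits. Let $\zeta$ be the weight of position $\pi$, or 0 if $\pi=\infty$. Whether or not the verdict is correct,

$$\text{verdict “}b>a\text{” implies}\quad b\ge\hat b+\zeta,\quad a+1\le\hat a+\zeta;\tag{7a}$$

$$\text{verdict “}b\le a\text{” implies}\quad b\le\hat b+\zeta,\quad a\ge\hat a+\zeta.\tag{7b}$$

Write either verdict as $\tau b\ge\tau a'$, where $(\tau,a')=(1,a+1)$ in the first case and $(\tau,a')=(-1,a)$ in the second.

**Corollary 1.** Specify verdicts $\tau_ib_i\ge\tau_ia_i'$ for at most three independent comparisons. Suppose that on a rectangle there is a constant $Z$ with

$$\sum_i\tau_ib_i\le Z<\sum_i\tau_ia_i'.\tag{8}$$

Then, on this rectangle, the product of the probabilities of these verdicts is $\preceq6\delta$.

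*Proof.* If all the verdicts occur, (7) gives $\sum_i\tau_i\hat b_i\le Z-\sum_i\tau_i\zeta_i<\sum_i\tau_i\hat a_i$. Thus Proposition 2 applies. □

## 3. A balanced decomposition of production plans

For $0\le u<v\le n$, the interval $I=[u,v]$ represents the periods $u+1,\dots,v$, and $h(I)$ denotes the sum of their holding costs. Call $I$ a *piece* of the plan $z$ if $\mu_I=\min\{s_u,\dots,s_v\}$ is attained at $u$ or at $v$. For a piece, define

$$\Delta_I=s_v-s_u,\qquad c_I=\sum_{t=u+1}^v\big[p_tx_t+h_t(s_t-\mu_I)+f_ty_t\big].\tag{9}$$

Note that $c_I\succeq0$. With $\Delta^\pm=\max\{\pm\Delta,0\}$, we have $s_u-\mu_I=\Delta_I^-$ and $s_v-\mu_I=\Delta_I^+$. Thus one number determines both boundary stocks above the level $\mu_I$. Statements involving $I$ will always be restricted to the plans for which $I$ is a piece.

**Proposition 3.** Every plan has a binary tree of pieces, of depth at most $2\lceil\log n\rceil$, with the following properties. The root is $[0,n]$, the leaves are the single periods, and each internal node $[u,v]$ has children $[u,t]$ and $[t,v]$ for some $t$.

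*Proof.* The root is a piece because $s_0=0$. Let $[u,v]$ be a piece with $v-u\ge2$, and assume by symmetry that its minimum is at $u$. Let $k=\lfloor(u+v)/2\rfloor$, and let $t$ minimize the stock over $[k,v]$. Split $[u,v]$ at $t$ and then split $[u,t]$ at $k$, omitting any split at an endpoint. The intervals $[u,t]$ and $[u,k]$ have their minimum at $u$, while $[k,t]$ and $[t,v]$ have theirs at $t$. After these two steps, all lengths are at most $\lceil(v-u)/2\rceil$. □

Fix such a tree for every plan. Suppose a piece $I$ is split into pieces $I_1,I_2$, with stock changes $\Delta=\Delta_1+\Delta_2$. The case $\Delta_1<0<\Delta_2$ cannot occur, since $I$ is a piece. Checking the cases $\Delta\ge0$ and $\Delta<0$ gives

$$c_I=c_{I_1}+c_{I_2}+H,\qquad H=h(I_1)\nu_1+h(I_2)\nu_2,\tag{10a}$$

$$\nu_1=\min\{\Delta^-,\Delta_2^-\},\qquad\nu_2=\min\{\Delta^+,\Delta_1^+\},\tag{10b}$$

where $\nu_i=\mu_{I_i}-\mu_I$.

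For an integer $\Delta$, let $W_I(\Delta)$ be the minimum of $\sum_{t=u+1}^v(p_tx_t+h_ts_t+f_ty_t)$ over nonnegative variables satisfying

$$s_t\le s_{t-1}+x_t-d_t,\quad x_t\le\alpha_ty_t,\quad y_t\in\{0,1\}\quad(u<t\le v),\qquad s_u\le\Delta^-,\quad s_v\ge\Delta^+.\tag{11}$$

Set $W_I(\Delta)=\infty$ if (11) is infeasible. The function $W_I$ is nondecreasing and is known to Alice. System (11) permits stock to be discarded. Deleting flow that does not serve a demand cannot raise a nonnegative cost, so $W_{[0,n]}(0)=1$.

**Proposition 4.** Let $\Delta=\Delta_1+\Delta_2$ be any integers for which $\Delta_1<0<\Delta_2$ does not hold, and define $\nu_1,\nu_2$ by (10b). Then

$$W_I(\Delta)\le W_{I_1}(\Delta_1)+W_{I_2}(\Delta_2)+h(I_1)\nu_1+h(I_2)\nu_2.$$

*Proof.* If $\Delta\ge0$, then $\Delta_1\ge0$ and $\nu_1=0$. If $\Delta<0$, then $\Delta_2\le0$ and $\nu_2=0$. In both cases,

$$\Delta_1^-+\nu_1=\Delta^-,\qquad\Delta_1^++\nu_1=\Delta_2^-+\nu_2,\qquad\Delta_2^++\nu_2=\Delta^+.$$

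Take optimal solutions for $I_1$ and $I_2$ and raise all their stocks by $\nu_1$ and $\nu_2$, respectively. The first then ends with at least the stock that the second starts with. Their concatenation satisfies (11) for $I$ and $\Delta$. □

For a budget $\kappa>0$, let $\theta_I(\kappa)$ be the largest integer $\Delta\ge-2^m$ with $W_I(\Delta)\le\kappa$, or $-2^m-1$ if there is none. Since $W_I(2^m)=\infty$, we have $\theta_I(\kappa)<2^m$. In all cases $W_I(\theta_I(\kappa)+1)>\kappa$. Define

$$g_I(\kappa)=\Pr\big[\text{the comparison gives the verdict “}\Delta_I>\theta_I(\kappa)\text{”}\big].$$

Partition the integers in $[-2^m,2^m]$ into *cells*. Zero forms one cell. Each other cell consists of the integers of one sign whose absolute values lie in some interval $[(1+\eta)^i,(1+\eta)^{i+1})$. There are $O(m/\eta)$ cells.

**Proposition 5.** The functions $g_I$ have the following properties.

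(i) If $\kappa'\le\kappa$, then $g_I(\kappa)(1-g_I(\kappa'))\preceq6\delta$.

(ii) If $\kappa<1$, then $1-g_{[0,n]}(\kappa)\preceq6\delta$.

(iii) Restrict to the plans with a given split of $I$ into $I_1,I_2$ and given cells $J,J_1,J_2$ for $\Delta,\Delta_1,\Delta_2$. There is a function $\bar H\ge0$ of $c$ alone, with $\bar H\preceq(1+\eta)H$, such that

$$g_I(\kappa)\,(1-g_{I_1}(\kappa'))\,(1-g_{I_2}(\kappa''))\preceq6\delta$$

on the costs for which $\kappa\ge\kappa'+\kappa''+\bar H$.

(iv) Let $I=[t-1,t]$, and restrict to the plans with given cells for $x_t$ and $\Delta_I$. There is a function $\bar H\ge0$ of $c$ alone, with $\bar H\preceq(1+\eta)c_I$, such that $g_I(\kappa)\preceq6\delta$ on the costs for which $\kappa\ge\bar H$.

*Proof.* Parts (i) and (ii) follow from Corollary 1 with $Z=0$. For (i), use $\theta_I(\kappa')\le\theta_I(\kappa)$. For (ii), use $\theta_{[0,n]}(\kappa)<0=\Delta_{[0,n]}$.

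(iii) Let $\bar\nu_i$ be the largest value of $\nu_i$ in (10b) over the integer triples in $J\times J_1\times J_2$ whose first entry is the sum of the others. Put $\bar H=h(I_1)\bar\nu_1+h(I_2)\bar\nu_2$. Every plan under consideration has $\bar\nu_i\le(1+\eta)\nu_i$, so $\bar H\preceq(1+\eta)H$.

Consider the integer intervals

$$J'=\{e\in J:e>\theta_I(\kappa)\},\quad J_1'=\{e\in J_1:e\le\theta_{I_1}(\kappa')\},\quad J_2'=\{e\in J_2:e\le\theta_{I_2}(\kappa'')\}.$$

We distinguish a bounded number of cases, each depending only on $c$. If one of these intervals is empty, the corresponding verdict alone satisfies (8), with $Z$ equal to $\max J$, $-\min J_1$, or $-\min J_2$.

Otherwise, since the cells fix the signs, Proposition 4 shows that $J_1'+J_2'$ is disjoint from $J'$. Bob's own values show that $\min(J_1'+J_2')\le\max J'$. Hence

$$\min J'-\max J_1'-\max J_2'>0.\tag{12}$$

Each of these three endpoints is either the number $a'$ of the corresponding verdict or the corresponding endpoint of the cell. Retain the verdicts of the first kind. In the identity $\Delta-\Delta_1-\Delta_2=0$, bound each remaining term from below using its cell endpoint. This gives $\sum\tau_ib_i\le Z$ for the retained verdicts, where $Z$ is a constant, and (12) reads $Z<\sum\tau_ia_i'$.

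Corollary 1 thus applies in every case. The probabilities of the omitted verdicts are $\preceq1$, so (iii) follows.

(iv) Let $\bar\Delta$ be the largest integer in the cell of $\Delta_I$ such that $\bar x=\bar\Delta+d_t$ lies in the cell of $x_t$ and $\bar x\le\alpha_t$. Put $\bar H=p_t\bar x+h_t\bar\Delta^++f_t\mathbf 1[\bar x>0]$. Then $W_I(\bar\Delta)\le\bar H$ and $\bar H\preceq(1+\eta)c_I$. If $\kappa\ge\bar H$, then $\Delta_I\le\bar\Delta\le\theta_I(\kappa)$, and Corollary 1 applies with $Z=\bar\Delta$. □

## 4. A cover test for charging errors to costs

A false verdict can attribute a large cost to a piece on which the plan spends nothing. To prevent this, we will count a verdict only when it passes a test whose acceptance is paid for by $c_I$. The test uses the knapsack cover inequalities of Carr et al. (2000).

Fix $I=[u,v]$ and $\kappa>0$, and write $\theta=\theta_I(\kappa)$ and $\Delta^*=\theta+1$. Each period $t$ of $I$ has a *production arc* and a *stock arc*. The *levels* of the production arc are 0 and $\alpha_t2^{-i}$ for $i=0,\dots,m$. Those of the stock arc are 0 and $2^{m-i}$ for $i=0,\dots,m$. The cost $\phi_e(\ell)$ of level $\ell$ on arc $e$ is $p_t\ell+f_t\mathbf 1[\ell>0]$ for production and $h_t\ell$ for stock.

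For $u\le i\le k\le v$, the *cut* $S=(i,k)$ consists of the production arcs $i+1,\dots,k$ and, if $i>u$, the stock arc $i$. Its requirement is

$$D_S(\Delta)=\sum_{t=i+1}^kd_t+\mathbf 1[k=v]\,\Delta^+-\mathbf 1[i=u]\,\Delta^-.\tag{13}$$

For a vector $A$ of levels, let $A(S)=\sum_{e\in S}A_e$. We claim that

$$A(S)\ge D_S(\Delta^*)\ \text{ for all cuts }S\quad\Longrightarrow\quad\sum_e\phi_e(A_e)>\kappa.\tag{14}$$

Indeed, produce at the levels given by $A$, start with $s_u=(\Delta^*)^-$, and let $s_t$ be the smaller of $s_{t-1}+x_t-d_t$ and the level of stock arc $t$. Unrolling this recursion, the cuts $(i,k)$ give $s_k\ge0$ for all $k$ and $s_v\ge(\Delta^*)^+$. Hence (11) holds, and $\sum_e\phi_e(A_e)\ge W_I(\Delta^*)>\kappa$.

A *cover* is a pair $r=(S,A)$ with positive shortfall $U=D_S(\Delta^*)-A(S)$. For a cover, put

$$\psi_{re}(\ell)=\min\{1,(\ell-A_e)^+/U\}\ \text{ if }e\in S,\qquad\psi_{re}(\ell)=0\ \text{ otherwise}.$$

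Let $K=2+2\ln(2(n+1)^2)=O(\lambda)$. The next result is the dual form of the standard logarithmic rounding bound for knapsack covers (cf. Kolliopoulos and Young, 2005).

**Proposition 6.** For every $c\in\mathcal C$ there is a probability distribution $\omega$ on at most $2n(m+1)+1$ covers such that

$$\kappa\sum_r\omega_r\psi_{re}(\ell)\le4K\phi_e(\ell)\qquad\text{for all arcs }e\text{ and levels }\ell.\tag{15}$$

*Proof.* Consider the linear program, with variables indexed by the positive levels,

$$\min\Big\{\sum_{e,\ell}\phi_e(\ell)\xi_{e\ell}:\ \sum_{e,\ell}\psi_{re}(\ell)\xi_{e\ell}\ge1\ \ \forall r,\quad\xi\ge0\Big\}.$$

Let $\xi$ be feasible, with value $V$. Let $A_e$ be the largest positive level $\ell$ with $\sum_{\ell'\ge\ell}\xi_{e\ell'}\ge1/K$, or 0 if there is none. Then $\sum_e\phi_e(A_e)\le KV$. Independently for each arc, set $A'_e=\ell$ with probability $K\xi_{e\ell}$ for each $\ell>A_e$, and set $A_e'=A_e$ with the remaining probability. The expected cost of $A'$ is at most $2KV$.

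If $A$ violates a cut $S$, let $r=(S,A)$. The variables $\psi_{re}(A'_e)$ are independent, lie in $[0,1]$, and have total mean at least $K$. Since $\exp(-t)\le1-t/2$ on $[0,1]$, Markov's inequality shows that their sum is below 1 with probability at most $\exp(1-K/2)=1/(2(n+1)^2)$. When the sum is at least 1, $A'$ satisfies $S$. Thus $A'$ satisfies all cuts with probability at least $1/2$, and (14) gives $V\ge\kappa/(4K)$.

The dual program is feasible at zero. It therefore has a solution of value exactly $\kappa/(4K)$, whether or not the primal is feasible. Normalizing gives a distribution satisfying (15). A vertex of the polytope of such distributions has the stated support. □

**Proposition 7.** There is a function $w_I(\kappa)$ of $(c,z)$ such that

$$0\preceq w_I(\kappa)\preceq1,\tag{16a}$$

$$\kappa\,w_I(\kappa)\preceq32K\,c_I,\tag{16b}$$

$$g_I(\kappa)\,(1-w_I(\kappa))\preceq6\delta.\tag{16c}$$

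*Proof.* Bob rounds each $x_t$ and each $s_t-\mu_I$ up to the nearest level, obtaining a vector $B$. These quantities are integers and the smallest positive level is at most 1, so each is at most doubled. Consequently,

$$\sum_e\phi_e(B_e)\preceq2c_I,\qquad B(S)\ge D_S(\Delta_I)\ \text{ for all cuts }S,\tag{17}$$

where the second statement follows by adding the balance equations in (2).

Alice numbers the covers supplied by Proposition 6, repeating covers with weight zero so that the list has a fixed length. For the $r$th cover $(S,A)$, the players run the following short protocol.

1. Alice announces $S$ and $\bar U=2^{\lfloor\log U\rfloor}$. Since $2^{-m}\le U\le2^{m+1}$, there are $O(m)$ possible values of $\bar U$.
2. An *item* is a pair $(e,\ell)$ with $e\in S$ and $\ell$ a positive level. Its size is $\ell$ minus the preceding level. Alice has the item if $A_e\ge\ell$, and Bob has it if $B_e\ge\ell$. The players list the items by nonincreasing size and run $\Pi$ on their incidence vectors.
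3. Let $\sigma$ be the larger of $\bar U$ and the size of item $\pi$, with $\sigma=\bar U$ if $\pi=\infty$. Let $\check A$ and $\check B$ be the total sizes of the untrusted items that Alice and Bob have. Alice announces the multiple $\xi$ of $\sigma/2$ lying in $[\check A+U-\sigma/2,\ \check A+U)$. Untrusted items have size at most $\sigma$, and $U\le2\sigma$, so there are $O(L^2)$ possible values of $\xi$.
4. Bob *accepts* if $\check B\ge\xi$, and rejects otherwise.

Define $w_I(\kappa)=\sum_r\omega_r\Pr[\text{test }r\text{ accepts}]$. The weights depend only on $c$, so (16a) holds.

To prove (16b), fix a rectangle on which test $r$ accepts. Let $G$ be the total size of the untrusted items that only Bob has, and let $G'$ be that of the untrusted items that only Alice has. Both are $\succeq0$. If Bob has item $\pi$ and its size is $\sigma$, then $G\succeq\sigma$. Otherwise, either $\sigma=\bar U\le U$, or Alice has item $\pi$ and its size is $\sigma$. In both of these cases $U+G'\succeq\sigma$, and

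$$G-\frac\sigma2=(\check B-\xi)+\Big(\xi-\check A-U+\frac\sigma2\Big)+(U+G'-\sigma)\succeq0.$$

Thus $G\succeq\sigma/2$ on every accepting rectangle.

The item sizes on one arc have the form $\ell_0,\ell_0,2\ell_0,4\ell_0,\dots$, so those not exceeding $\sigma$ sum to at most $2\sigma$. The contribution of an arc $e\in S$ to $G$ is therefore at most

$$\min\{2\sigma,(B_e-A_e)^+\}\le2\sigma\psi_{re}(B_e).$$

This bound holds in the sense of $\preceq$, because both sides depend only on $c$ once $B_e$ is fixed. Hence $\Pr[\text{test }r\text{ accepts}]\preceq4\sum_e\psi_{re}(B_e)$. Splitting again on the value of $B_e$, separately for each $e$, (15) and (17) give

$$\kappa\,w_I(\kappa)\preceq16K\sum_e\phi_e(B_e)\preceq32Kc_I.$$

To prove (16c), it suffices to show that $g_I(\kappa)\Pr[\text{test }r\text{ rejects}]\preceq6\delta$ for each $r$. Partition the inputs into rectangles according to $S$, $\bar U$, and the signs of $\Delta_I$ and $\Delta^*$. If $\Delta_I<0\le\Delta^*$, Corollary 1 with $Z=-1$ gives $g_I(\kappa)\preceq6\delta$.

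On each other rectangle, (13) provides a constant $\chi\in\{0,1\}$ such that

$$D_S(\Delta_I)\ge D_S(0)+\chi\Delta_I,\qquad D_S(\Delta^*)\le D_S(0)+\chi\Delta^*.$$

Here $\chi=\mathbf 1[k=v]$ if both numbers are nonnegative, $\chi=\mathbf 1[i=u]$ if both are negative, and $\chi=0$ if $\Delta^*<0\le\Delta_I$.

Run the comparison and the test independently. Suppose the verdict is "$\Delta_I>\theta$" and the test rejects, so that $\check B<\xi<\check A+U$. Let $\hat A=A(S)-\check A$ and $\hat B=B(S)-\check B$ be the total sizes of the players' trusted items. By (7a), (17), and $A(S)+U=D_S(\Delta^*)$,

$$\hat B-\chi\hat\Delta_I\ >\ D_S(0)+\chi\zeta-\xi\ >\ \hat A-\chi\hat\theta.$$

The outer expressions are the same affine function of Bob's and of Alice's trusted bits, and the middle one is determined by the seeds and transcript. Proposition 2 now gives the required bound. □

## 5. Assembling the higher dimensional relaxation

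Let $R$ be the least positive integer with $(1+\eta)^{-R}\le\eta/n$. By (4), $\eta R=O(T)$ and $R=O(T^5)$. Put $\kappa_0=0$ and $\kappa_i=(1+\eta)^{i-R-1}$ for $i=1,\dots,R+1$. For a piece $I$, define

$$\gamma_{I,i}=g_I(\kappa_i)\,w_I(\kappa_i)\quad(1\le i\le R),\qquad\Phi_I=\sum_{i=1}^R(\kappa_i-\kappa_{i-1})\gamma_{I,i}.$$

The function $\Phi_I$ stands in for $\min\{1,W_I(\Delta_I)\}$. By (16b),

$$0\preceq\Phi_I\preceq32K(1+\eta R)\,c_I\preceq O(T^2)\,c_I.\tag{18}$$

Also, $1-gw=(1-g)+g(1-w)$, so (16c) gives

$$0\preceq1-\gamma_{I,i}\preceq1-g_I(\kappa_i)+6\delta.\tag{19}$$

**Proposition 8.** If $I$ is a single period, then

$$\Phi_I\preceq c_I+O(T^{-2})\,c_I.\tag{20a}$$

On the plans in which $I$ is split into $I_1$ and $I_2$,

$$\Phi_I\preceq\Phi_{I_1}+\Phi_{I_2}+H+O(T^{-2})\,c_I+O(\kappa_1).\tag{20b}$$

*Proof.* In both cases, fix the cells and take $\bar H$ from Proposition 5.

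For a single period, the terms of $\Phi_I$ with $\kappa_i<\bar H$ have total $\preceq\bar H\preceq(1+\eta)c_I$. By Proposition 5(iv) and (16b), the other terms have total $\preceq6\delta\sum_i\kappa_iw_I(\kappa_i)\preceq O(\delta RK)c_I$. This proves (20a).

For a split, first consider the child $I_1$. Abbreviate its functions at budget $\kappa_j$ by $\gamma_j,g_j,w_j$, and set $\gamma_0=1$ and $\gamma_{R+1}=0$. For $j=1,\dots,R+1$, let

$$P_j=\gamma_{j-1}(1-\gamma_j),\qquad N_j=(1-\gamma_{j-1})\gamma_j.$$

These functions are $\succeq0$, and $N_1=N_{R+1}=0$. For $2\le j\le R$, (19) and Proposition 5(i) give

$$N_j\preceq w_jg_j(1-g_{j-1}+6\delta)\preceq12\delta w_j.$$

Since $P_j-N_j=\gamma_{j-1}-\gamma_j$, we have $\sum_j(P_j-N_j)=1$ and $\sum_j\kappa_{j-1}(P_j-N_j)=\Phi_{I_1}$. Using (16b), we obtain

$$1\preceq\sum_jP_j\preceq1+12R\delta,\qquad\sum_j\kappa_{j-1}P_j\preceq\Phi_{I_1}+O(\delta RK)\,c_{I_1}.\tag{21}$$

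Define $P'_l$ in the same way for $I_2$.

Fix $j$ and $l$. Call $i\le R$ *large* if $\kappa_i\ge\kappa_j+\kappa_l+\bar H$. This condition depends only on $c$, and it forces $j,l\le R$. On the costs for which $i$ is large, Proposition 5(iii) and two applications of (19) give

$$\gamma_{I,i}P_jP_l'\preceq w_I(\kappa_i)\,g_I(\kappa_i)(1-\gamma_{I_1,j})(1-\gamma_{I_2,l})\preceq18\delta\,w_I(\kappa_i).$$

The indices that are not large form an initial segment, and their coefficients $\kappa_i-\kappa_{i-1}$ sum to at most $\kappa_j+\kappa_l+\bar H$. By (21) and (16b), it follows that

$$\Phi_I\preceq\sum_{j,l}P_jP_l'\,\Phi_I\preceq\sum_{j,l}P_jP_l'(\kappa_j+\kappa_l+\bar H)+O(\delta R^3K)\,c_I.$$

Now use $\kappa_j\le(1+\eta)\kappa_{j-1}+\kappa_1$, the bound $\bar H\preceq(1+\eta)H$, and (21). This yields

$$\Phi_I\preceq\big(1+O(\eta+R\delta)\big)\big(\Phi_{I_1}+\Phi_{I_2}+H\big)+O(\kappa_1)+O(\delta R^3K)\,c_I.$$

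By (18) and (10a), $\Phi_{I_1}+\Phi_{I_2}+H\preceq O(T^2)c_I$. Since $\eta+R\delta=O(T^{-4})$ and $\delta R^3K=O(T^{-2})$, we obtain (20b). □

**Proposition 9 (Main result).** Let $Y\ne\emptyset$ be given by (2), with integers $d_t\ge0$ and $\alpha_t\ge1$, and let $0<\varepsilon\le1$. There is a linear system with $L^{O(1+\log(1/\varepsilon)/\log\log L)}$ variables and constraints, depending only on $d$, $\alpha$, and $\varepsilon$, whose projection $Q$ onto the variables $z=(x,s,y)$ has the following properties.

(i) $\mathrm{conv}(Y)\subseteq Q$, and $Q$ lies in the continuous relaxation of (2).

(ii) For every $z\in Q$, there is $z'\in\mathrm{conv}(Y)$ with $z'\le(1+\varepsilon)z$ in every coordinate.

In particular, $\min_Yc\cdot z\le(1+\varepsilon)\min_Qc\cdot z$ for every $c\ge0$.

*Proof.* For each of the $O(n^3)$ possible splits, multiply (20b) by the indicator that this split occurs in the tree of $z$. Add these relations and the $n$ relations (20a). Every $\Phi_I$ other than that of the root cancels.

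By (10a), the terms $H$ and the costs of the leaves add up to $c_{[0,n]}=c\cdot z$. The pieces at one depth of the tree have disjoint periods. Comparing coefficients of $c$ and using Proposition 3, the sum of $c_I$ over the tree is therefore $\preceq O(\lambda)\,c\cdot z$. There are $n-1$ splits and $\kappa_1\le\eta/n$, so

$$\Phi_{[0,n]}\preceq\big(1+O(\lambda T^{-2})\big)\,c\cdot z+O(\eta).$$

On the other hand, Proposition 5(ii) and (19) give

$$\Phi_{[0,n]}\succeq(1-12\delta)\kappa_R=\frac{1-12\delta}{1+\eta}.$$

Hence $(1+O(\varepsilon))\,c\cdot z\succeq1-O(\varepsilon)$. Dividing $\varepsilon$ by a suitable absolute constant at the outset changes $\rho$ by at most a constant factor, and gives

$$(1+\varepsilon)\,c\cdot z-1=\sum_{i=1}^ra_i(c)b_i(z)\qquad\forall c\in\mathcal C,\ z\in\mathcal Z,$$

with $a_i,b_i\ge0$ and $r=2^{O(\rho)}$.

Let $Q$ consist of the points $z$ of the continuous relaxation of (2) for which there is $v\in R^r_+$ with

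$$(1+\varepsilon)\,c\cdot z-1=\sum_{i=1}^ra_i(c)v_i\qquad\forall c\in\mathcal C.\tag{22}$$

Each plan $z$ satisfies (22) with $v_i=b_i(z)$, which proves (i). The equations (22) are consistent and involve $3n+r$ variables, so at most $3n+r$ of them are needed. This gives the size bound.

Finally, suppose that $z\in Q$ and $(1+\varepsilon)z\notin\mathrm{conv}(Y)+R_+^{3n}$. Separation gives $c\ge0$ with $(1+\varepsilon)c\cdot z<\min_{z'\in Y}c\cdot z'$. The left side is nonnegative, so $c$ can be scaled to lie in $\mathcal C$. This contradicts (22), and (ii) follows. □

Applying the transformation in the introduction gives the corresponding statement for nested constraints.

**Corollary 2.** Let $X_n$ be given by (1), and let $0<\varepsilon\le1$. There is a relaxation $Q_n\supseteq\mathrm{conv}(X_n)$ that is the projection of a system of size (3), where $L$ refers to the associated lot-sizing instance, with the following property. Every valid inequality for $X_n$ of the form

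$$\sum_jp_jx_j+\sum_kh_k\Big(\beta_k-\sum_{j=1}^kx_j\Big)+\sum_jf_jy_j\ge\pi_0,\qquad p,h,f\ge0,\tag{23}$$

holds on $Q_n$ with $\pi_0$ replaced by $\pi_0/(1+\varepsilon)$.

**Remark 1.** Every facet of $\mathrm{conv}(X_n)$ other than $y_j\le1$ can be written in the form (23). Raising $y_j$ to 1 preserves feasibility, which gives $f\ge0$, and negative coefficients of $x$ can be absorbed into $h_n$. Thus one lifting enforces all flow cover, $(\ell,S)$, and bottleneck cover inequalities, and all other facets, up to the stated factor. As in the RLT, the variables $v_i$ linearize products of nonnegative factors. Here the factors record answers in short protocols, in place of the bound factors $y_j$ and $1-y_j$.

**Remark 2.** If all demand falls in the last period, the projection of $Y$ onto $y$ is a minimum knapsack set. Its data can be taken to have $O(n\log n)$ bits (Muroga, 1971). This special case of Proposition 9 answers the question of Bazzi et al. (2017) affirmatively.

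**Remark 3.** Suppose that several sets $Y^i$ of the form (2) are linked by constraints $\sum_iM^iz^i\le b$, where the matrices $M^i$ and the costs are nonnegative. Let $V(b)$ be the bound obtained by imposing $z^i\in\mathrm{conv}(Y^i)$ for all $i$, that is, the Dantzig–Wolfe bound. By Proposition 9, replacing each hull by its relaxation gives a single linear program whose value lies between $V((1+\varepsilon)b)/(1+\varepsilon)$ and $V(b)$.

Several questions remain. We have bounded the numbers of variables and constraints, but have not given a polynomial-time procedure for selecting the equations in (22). Proposition 1 is the only step that keeps the size from being polynomial in both $L$ and $1/\varepsilon$, so a more economical certificate for (6) would improve (3) directly. Finally, backlogging and stock bounds are not covered, because Proposition 4 relies on describing a piece by one number and on raising its stocks freely.
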